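\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\reach}{\rightsquigarrow}
\newenvironment{proof}{\vspace{1ex}\noindent{\bf Proof.}\hspace{0.5em}}{\hfill\qed\vspace{1ex}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Nearest-Point Saturation onto Heterogeneous Convex Sets Guarantees Global Consensus on All Rooted Digraphs Exactly for Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study single integrators in $\mathbb R^p$, $p\ge2$, that replace the Laplacian consensus command by a nearest point of their own input set. The sets are compact convex neighborhoods of the origin and may differ between agents. We show that global consensus holds for all such sets and all digraphs with a spanning tree if and only if the norm defining ``nearest'' comes from an inner product. For every other norm, including $\ell_1$ and $\ell_\infty$, some unweighted directed ring with parallelepipeds as input sets has a nonconstant periodic solution. A weighted planar ring can also oscillate when some agents clip their commands to rectangles and others scale them, although either rule alone gives consensus. Under event-triggered communication with exponentially decaying thresholds, the same characterization of norms holds. Both failures then occur on suitable strongly connected digraphs, for open sets of initial states.
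\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

The Laplacian protocol brings single integrators to consensus on any digraph with a directed spanning tree \citep{mesbahi}. This property survives many actuator limits. For example, \citet{li} prove it under componentwise saturation, and \citet{wei} study general scalar sign-preserving nonlinearities. \citet{yi} give a Lyapunov proof for componentwise saturation. They use it to obtain global consensus under an event-triggered law that needs no global parameters and has no Zeno behavior.

Componentwise saturation confines the inputs to boxes with common axes, so the problem splits into scalar ones. Vehicles with different actuators or body frames have other input sets, and each must decide what to do with an infeasible command. The usual choices in control allocation are to minimize the error in some norm, such as $\ell_2$, $\ell_1$ or $\ell_\infty$, or to shorten the command without turning it \citep{bodson,johansen}. For consensus, \citet{lin} use a direction-preserving operator to handle nonconvex velocity constraints. Closest to our question, \citet[Remark~2]{xu} observe that the integral Lyapunov function extends to gradients of convex functions on undirected graphs. Rotating the commands is known to destabilize consensus \citep{ren}, but this is a linear effect. An allocation rule leaves small commands untouched, so consensus remains locally exponentially stable. To our knowledge, it has not been determined which norms also preserve global consensus.

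In this paper, we determine how far the theorems of \citet{yi} extend in this direction. There are two main contributions.
\begin{enumerate}
\item[(1)] In dimension $p\ge2$, their continuous and event-triggered theorems hold for nearest-point saturation onto arbitrary heterogeneous convex input sets if and only if the norm is Euclidean (Theorems~\ref{th:euc}, \ref{th:ring} and \ref{th:event}). Sufficiency adapts their Lyapunov function. Necessity is the main result.
\item[(2)] Clipping in orthogonal body frames gives consensus, but the guarantee is lost if the axes may be skewed by an arbitrarily small angle (Corollary~\ref{cor:skew}). In the plane, it is also lost if some agents use direction-preserving scaling instead (Theorem~\ref{th:mix}).
\end{enumerate}
All counterexamples come from a chain of saturated agents that turns a triangle wave into a larger triangle wave of the same period. They use input sets that differ between agents, and we do not bound the number of agents.

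Section~\ref{sec:pre} formulates the problem. Sections~\ref{sec:main} and \ref{sec:event} treat continuous and event-triggered communication. Section~\ref{sec:ex} gives an explicit amplifying chain, and Section~\ref{sec:con} concludes. Two proofs are completed in the appendices.

\noindent{\bf Notations}: $|\cdot|$ is the standard norm of a real or complex vector, and $|y|_\infty=\sup_t|y(t)|$. An arbitrary norm on $\mathbb R^p$ is written $\|\cdot\|$, with dual $\|\cdot\|_*$. A norm is \emph{Euclidean} if it comes from some inner product. The map $\sat_h$ clips each component to $[-h,h]$, and $\sat_\infty$ is the identity. $J$ is the planar rotation by $\pi/2$, $\ii=\sqrt{-1}$, and $\omega=\pi/2$.

\section{PRELIMINARIES}\label{sec:pre}

\subsection{Algebraic Graph Theory}

A digraph on $n$ agents has weights $a_{ij}\ge0$, $a_{ii}=0$, where $a_{ij}>0$ means that $i$ receives the state of $j$. Its Laplacian acts on $x=(x_1,\dots,x_n)$ by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The digraph is \emph{rooted} if it has a directed spanning tree. In that case zero is a simple eigenvalue of $L$ and the other eigenvalues have positive real parts. If the digraph is strongly connected, $\xi^\top L=0$ for a positive vector $\xi$ \citep{mesbahi}. In a \emph{directed ring}, agent $i$ receives only the state of agent $i-1$ modulo $n$.

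\subsection{Multi-Agent Systems with Convex Input Sets}

An \emph{input set} is a compact convex set $C_i\subset\mathbb R^p$ with the origin in its interior. The agents obey
\begin{align}\label{sys}
\dot x_i=\sigma_i(u_i),\qquad u_i=-(Lx)_i,
\end{align}
where, except for the scaling agents of Section~\ref{sec:mix},
\begin{align}\label{near}
\sigma_i(u)\in\arg\min_{v\in C_i}\|u-v\|.
\end{align}
Global consensus means that $x_i(t)-x_j(t)\to0$ for all $i,j$ along every solution. For $C_i=[-h,h]^p$ and any $\ell_s$ norm with $1\le s<\infty$, we have $\sigma_i=\sat_h$, which is the model of \citet{yi}. Along all solutions that we construct, the minimizer in \eqref{near} is unique, so the breaking of ties is irrelevant.

A \emph{wave} is a continuous function on $\mathbb R$ with $y(t+2)=-y(t)$. The \emph{triangle wave} $\Lambda$ is given by $\Lambda(t)=|t|-1$ on $[-2,2]$. We need the following facts on a scalar saturated agent.

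\begin{lemma}\label{lem:scalar}
Let $y$ be a scalar wave, $k>0$ and $h\in(0,\infty]$. The equation $\dot x=\sat_h(k(y-x))$ has exactly one solution that is bounded as $t\to-\infty$. This solution, called the response to $y$, is a wave. Moreover:
\begin{enumerate}
\item[(i)] $|x|_\infty\le h$, and $y\mapsto x$ is nonexpansive in $|\cdot|_\infty$.
\item[(ii)] If $h=\infty$ and $y$ is $M$-Lipschitz, then $|x-y|_\infty\le M/k$.
\item[(iii)] Let $h<\infty$, and let $z$ be an $h$-Lipschitz wave with $\dot z=h\sgn(y-z)$ almost everywhere on $\{y\ne z\}$. Then $|x-z|_\infty\le h/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $x(0)\mapsto-x(2)$ sends $[-|y|_\infty,|y|_\infty]$ into itself, and a fixed point gives a wave $x$. For any other solution $\tilde x$, the distance $|\tilde x-x|$ is nonincreasing, so it exceeds some $\delta>0$ in the remote past. There it decreases at rate at least $\min\{k\delta,h/2\}$ whenever $k|y-x|<h/2$. This happens on a nonempty open periodic set, because the wave $y-x$ has zeros. Hence $\tilde x$ is unbounded in the past.

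An $h$-Lipschitz wave is bounded by $h$. Next, a wave that is nonincreasing wherever it exceeds $\delta\ge0$ is bounded by $\delta$, since it has zeros arbitrarily far in the past. For (i), apply this to the difference of two responses, with $\delta$ the distance of the inputs. For (ii), apply it to $x-y$. For (iii), suppose that $x-z>h/k$. If $y\le z$, then $\dot x=-h\le\dot z$. If $y>z$, then $\dot z=h\ge\dot x$. So the same observation applies.
\end{proof}

\section{GLOBAL CONSENSUS WITH CONVEX INPUT SETS}\label{sec:main}

We first treat Euclidean norms, then all other norms, and finally networks that use two different rules.

\subsection{Euclidean Norms}

\begin{theorem}\label{th:euc}
Consider \eqref{sys}--\eqref{near} with a Euclidean norm, arbitrary input sets and a rooted digraph. Then global consensus is achieved. This remains true if bounded, exponentially decaying disturbances are added to the $\dot x_i$.
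\end{theorem}
\begin{proof}
After a linear change of coordinates the norm is $|\cdot|$. Then $\sigma_i$ is bounded, $1$-Lipschitz, and the gradient of $\Phi_i(u)=\max_{v\in C_i}(u^\top v-|v|^2/2)$. If $C_i$ contains the centered ball of radius $\rho$, then
\begin{align}\label{coer}
u^\top\sigma_i(u)\ge\Phi_i(u)\ge\tfrac12|u|\min\{|u|,\rho\}.
\end{align}
Order the strongly connected components so that each receives links only from earlier ones. Consider a component $S$, and assume inductively that $u_j$ decays exponentially on the earlier ones. Let $\xi$ be a positive left null vector of the Laplacian of the subgraph on $S$. Following \citet{yi}, put $V=\sum_{i\in S}\xi_i\Phi_i(u_i)$. With $s_i=\sigma_i(u_i)$, we get
\begin{align*}
\dot V={}&-\frac12\sum_{i,j\in S}\xi_ia_{ij}|s_i-s_j|^2\\
&-\sum_{i\in S,\,j\notin S}\xi_ia_{ij}|s_i|^2+R(t).
\end{align*}
Here $R$ collects the disturbances and the velocities of earlier agents, so it decays exponentially. Thus $V$ and the $u_i$, $i\in S$, are bounded, and both sums are integrable. The $s_i$ are Lipschitz in time, so both sums tend to zero. In particular, $s_i-s_j\to0$ on $S$.

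If $S$ is the first component, then $\sum_S\xi_iu_i=0$. Hence $\sum_S\xi_iu_i^\top s_i\to0$, and $u_i\to0$ by \eqref{coer}. Otherwise $S$ has an incoming link, so $s_i\to0$ on $S$. Again $u_i\to0$, because $u_i=s_i$ when $s_i$ is interior to $C_i$.

After a finite time, $S$ and the earlier components therefore form an unsaturated rooted network with exponentially decaying disturbances. So their commands decay exponentially. By induction $Lx\to0$, which is consensus.
\end{proof}

\subsection{Non-Euclidean Norms}\label{sec:non}

Let $p\ge2$ and let $\|\cdot\|$ be non-Euclidean. We first reduce the problem to the plane. By \citet{jordan}, a norm satisfying the parallelogram law is Euclidean. So the matrices $\Pi\in\mathbb R^{2\times p}$ whose rows violate this law for $\|\cdot\|_*$ form a nonempty open set. For each of them,
\begin{align*}
N(w)=\|\Pi^\top Jw\|_*
\end{align*}
is a non-Euclidean norm on $\mathbb R^2$. Call $r$ \emph{regular} if $N(r)=1$ and $\|\cdot\|_*$ is differentiable at $c_r=\Pi^\top Jr$. Norms are differentiable almost everywhere. By Fubini's theorem, we can therefore fix $\Pi$ so that regular points are dense in the unit circle of $N$.

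For regular $r$, the gradient $\nu_r$ of $\|\cdot\|_*$ at $c_r$ is the only vector with $\|\nu_r\|=c_r^\top\nu_r=1$. The unique nearest point to $u$ in the slab $\{v:|c_r^\top v|\le h\}$ is thus
\begin{align}\label{slab}
u-\big(c_r^\top u-\sat_h(c_r^\top u)\big)\nu_r.
\end{align}

\begin{remark}\label{rem:trunc}
For commands in a given bounded set, a slab can be replaced by an input set. Let the columns of $B$ be $h\nu_r$ and a large multiple of an orthonormal basis of $c_r^\perp$. Then \eqref{slab} equals $B\sat_1(B^{-1}u)$. It lies in the parallelepiped $B[-1,1]^p$, which lies in the slab. Hence it is also the unique nearest point of that parallelepiped. For $h=\infty$, take a large cube.
\end{remark}

Put $g_r=\nabla N(r)=J^\top\Pi\nu_r$, $P_rw=(g_r^\top w)r$ and $\ell_r(w)=\det(r,w)$. Since $g_r^\top r=1$, we have $w=P_rw+\ell_r(w)Jg_r$. The image of \eqref{slab} under $\Pi$ is $\sigma_{r,h}(\Pi u)$, where
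\begin{align*}
\sigma_{r,h}(w)=P_rw+\sat_h(\ell_r(w))Jg_r.
\end{align*}
A \emph{cell} $(r,h)$ is the planar agent $\dot x=\sigma_{r,h}(k(y-x))$ with input $y$. In the coordinates $g_r^\top x$ and $\ell_r(x)$, it consists of two equations from Lemma~\ref{lem:scalar}, with levels $\infty$ and $h$.

A \emph{chain} is a finite cascade of cells with a common gain $k$. Its response map $F_k$ on waves fixes zero and commutes with time shifts. It is Lipschitz on bounded sets, uniformly in $k$. We write $y\reach z$ if, for every $\varepsilon>0$, some chain satisfies $|F_ky-z|_\infty\le\varepsilon$ for all large $k$. This relation is transitive, as one sees by choosing the second chain first. It is closed under uniform limits of $z$. It is also preserved when $y$ and $z$ are shifted in time together, or multiplied by the same positive number.

For $\kappa\in(0,1)$ and $\tau=1-\kappa$, denote the wave $a\Lambda+b\Lambda(\cdot-\tau)$ by $\langle a,b\rangle$. We say that a counterclockwise open arc of a circle of $N$ \emph{turns towards} $d$ if $\det(r,d)>0$ for all $r$ on it. For a clockwise arc, the inequality is reversed.

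\begin{lemma}\label{lem:turn}
Let $\Gamma$ be an open arc from $w$ to $w'$ on a circle of $N$ centered at the origin.
\begin{enumerate}
\item[(i)] $w\Lambda\reach w'\Lambda$.
\item[(ii)] If $\Gamma$ turns towards $-(b+\kappa w)$, then\\ $\langle w,b\rangle\reach\langle w',b+\kappa(w-w')\rangle$.
\item[(iii)] If $\Gamma$ turns towards $a+\kappa w$, then\\ $\langle a,w\rangle\reach\langle a+\kappa(w-w'),w'\rangle$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first describe what one cell can do. For every Lipschitz wave $y$, Lemma~\ref{lem:scalar}(i),(ii) with small $h$ gives
\begin{align}\label{m0}
y\reach P_ry.
\end{align}
If $\ell_r(a)\ell_r(b+\kappa a)>0$, we claim that
\begin{align}\label{m1}
\langle a,b\rangle\reach\langle P_ra,\,b+\kappa(a-P_ra)\rangle.
\end{align}
Both sides have the same $g_r$-coordinate. The $\ell_r$-coordinate on the right is $z=\ell_r(b+\kappa a)\Lambda(\cdot-\tau)$. The one on the left is $z+\ell_r(a)(\Lambda-\kappa\Lambda(\cdot-\tau))$. The function $\Lambda-\kappa\Lambda(\cdot-\tau)$ vanishes at $\tau$ and $\tau+2$. It equals $1-\kappa^2$ at $t=2$, its only corner in between. So the left coordinate minus $z$ has the sign of $\dot z$, and Lemma~\ref{lem:scalar}(iii) applies with $h=|\ell_r(b+\kappa a)|$.

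Likewise, $\Lambda(\cdot-\tau)-\kappa\Lambda$ vanishes at $0$ and $2$ and equals $\kappa^2-1$ at $\tau$. Hence, if $\ell_r(b)\ell_r(a+\kappa b)<0$, the level $h=|\ell_r(a+\kappa b)|$ gives
\begin{align}\label{m2}
\langle a,b\rangle\reach\langle a+\kappa(b-P_rb),\,P_rb\rangle.
\end{align}

Now assume $N(w)=1$ and put $r_0=w$. Choose regular points $r_1,\dots,r_m$ in order along $\Gamma$, with $|r_j-r_{j-1}|\le\delta$ and $|r_m-w'|\le\delta$. Let $g_j=g_{r_j}$ for $j\ge1$, and let $g_0$ be a subgradient of $N$ at $r_0$. Then $P_{r_m}\cdots P_{r_1}w=r_m\prod_jg_j^\top r_{j-1}$, and
\begin{align*}
0\le1-g_j^\top r_{j-1}&\le(g_j-g_{j-1})^\top(r_j-r_{j-1})\\
&\le\delta|g_j-g_{j-1}|.
\end{align*}
The $g_j$ lie in order on the dual unit circle, which has finite length. So the factors are positive for small $\delta$, and $P_{r_m}\cdots P_{r_1}w\to w'$ as $\delta\to0$.

Applying \eqref{m0} for $r_1,\dots,r_m$ proves (i). Move \eqref{m1} preserves $b+\kappa a$, and move \eqref{m2} preserves $a+\kappa b$. On a counterclockwise arc $\ell_{r_j}(r_{j-1})<0$, and on a clockwise arc it is positive. The hypotheses of (ii) and (iii) therefore give the required signs at every step.
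\end{proof}

The norm $N$ is the antinorm of a planar quotient of $\|\cdot\|$ \citep{martini}. Since $N(P_rw)\le N(w)$, no product of the projections $P_r$ amplifies anything. The next lemma obtains a gain by passing amplitude from one phase of the wave to another. Its use of an extremal ellipse goes back to \citet{day}.

\begin{lemma}\label{lem:amp}
There are $\gamma>1$ and $\tau\in\mathbb R$ such that
\begin{align}\label{amp}
w\Lambda\reach\gamma w\Lambda(\cdot-\tau)\quad\text{for all }w\in\mathbb R^2.
\end{align}
\end{lemma}
\begin{proof}
The ellipse of least area containing the unit ball of $N$ is centered and touches its boundary at two linearly independent points \citep{john}. Let $E\le N$ be the Euclidean norm of this ellipse. Since $E\ne N$, the contact points leave a gap. Its endpoints $q,\bar q$ are linearly independent contact points, and $N>E$ on the open cone that they span.

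Put $q'=-\bar q$ if $E(q+\bar q)>1$, and $q'=\bar q$ otherwise. In the second case $E(q-q')\ge\sqrt3$ by the parallelogram law. So $N(q-q')>1$ in both cases. By the intermediate value theorem, there is $\lambda\in(0,1)$ with
\begin{align*}
N(d)=\lambda N(q-q'),\qquad d=\lambda q+(1-\lambda)q'.
\end{align*}
Take $\kappa=\sqrt\lambda$, $b=\kappa(q-q')$ and $\gamma=N(b)$. Then $q'+\kappa b=d$ and $N(d/\kappa)=\gamma$, and $b$ and $d$ are linearly independent. The short arc from $q$ to $q'$ turns towards $-q$. The short arc from $b$ to $d/\kappa$ turns towards $d$. By Lemma~\ref{lem:turn}(ii),(iii),
\begin{align*}
q\Lambda=\langle q,0\rangle\reach\langle q',b\rangle\reach\langle0,d/\kappa\rangle.
\end{align*}
Lemma~\ref{lem:turn}(i) and scaling now give \eqref{amp}. Finally, either $q-q'$ or $d$ lies in the open cone. Therefore
\begin{align*}
\gamma^2&=N(d)^2+\lambda(1-\lambda)N(q-q')^2\\
&>E(d)^2+\lambda(1-\lambda)E(q-q')^2\\
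&=\lambda E(q)^2+(1-\lambda)E(q')^2=1.
\end{align*}
\end{proof}

We can now state the converse of Theorem~\ref{th:euc}.

\begin{theorem}\label{th:ring}
Let $p\ge2$ and let $\|\cdot\|$ be any non-Euclidean norm on $\mathbb R^p$. There are a directed ring with unit weights and centered parallelepipeds $C_i$ for which \eqref{sys}--\eqref{near} has a nonconstant periodic solution. In particular, global consensus fails.
\end{theorem}

The ring has three parts. Unsaturated agents smooth and delay the incoming wave. Two cells reshape it into an almost exact triangle wave. Copies of the chain in Lemma~\ref{lem:amp} then restore its amplitude. A fixed point argument matches the phase; see Appendix~\ref{app:a}.

The two theorems have a consequence for ordinary clipping along agent-dependent axes.

\begin{corollary}\label{cor:skew}
Consider $\dot x_i=B_i\sat_1(B_i^{-1}u_i)$ with invertible $B_i$ and $p\ge2$. If each $B_i$ has orthogonal columns, global consensus holds on every rooted digraph. For every $\varepsilon>0$, it fails on some directed ring where the columns of each $B_i$ meet at angles within $\varepsilon$ of $\pi/2$.
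\end{corollary}
\begin{proof}
With orthogonal columns, the map is the Euclidean projection onto $B_i[-1,1]^p$, and Theorem~\ref{th:euc} applies. For the second claim, use Theorem~\ref{th:ring} for the $\ell_s$ norm, $s\ne2$, with the matrices of Remark~\ref{rem:trunc}. Since $c_r^\top\nu_r=\|c_r\|_*\|\nu_r\|$, the angle between $c_r$ and $\nu_r$ tends to zero uniformly as $s\to2$.
\end{proof}

\subsection{Clipping Together with Scaling}\label{sec:mix}

Let $p=2$ and let every $C_i$ be a centered rectangle, in any orientation. A \emph{clipping} agent uses \eqref{near} with the norm $|\cdot|$. A \emph{scaling} agent uses $\sigma_i(u)=\rho u$, with the largest $\rho\le1$ for which $\rho u\in C_i$.

A rooted network of clipping agents reaches consensus by Theorem~\ref{th:euc}. So does a rooted network of scaling agents. Indeed, their states stay in the initial convex hull, so the factors $\rho$ stay bounded below. A linear protocol on a fixed rooted digraph converges when its time-varying weights lie between two positive constants \citep{moreau}.

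\begin{theorem}\label{th:mix}
There is a weighted directed ring of planar clipping and scaling agents, with centered rectangles as input sets, for which \eqref{sys} has a nonconstant periodic solution.
\end{theorem}
\begin{proof}
Use the cells of Section~\ref{sec:non} with $\Pi=I$ and $N=|\cdot|$. Lemma~\ref{lem:turn} remains valid. We also allow chains to contain \emph{scaling cells} for the slab $|v^{(2)}|\le h$, where superscripts denote components. Such a cell has its own gain $k_0$, independent of $k$:
\begin{align*}
\dot x=\chi\,(y-x),\quad\chi=\min\{k_0,\,h/|y^{(2)}-x^{(2)}|\}.
\end{align*}
Its second component obeys Lemma~\ref{lem:scalar}. Its first component then obeys a linear equation with the positive $2$-periodic coefficient $\chi$. So a wave again has a unique response bounded in the past, and this response is a wave with $|x^{(1)}|_\infty\le|y^{(1)}|_\infty$. On bounded sets of inputs, $\chi$ is bounded below and Lipschitz in $y$, so the response map is Lipschitz there. All stated properties of chains and of $\reach$ are thus retained.

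We prove \eqref{amp} with $\gamma=3/2$. Let $\mathbf e_1,\mathbf e_2$ be the standard basis. Lemma~\ref{lem:turn}(ii) with $\kappa=1/4$ gives $\mathbf e_2\Lambda\reach\langle\mathbf e_1,(\mathbf e_2-\mathbf e_1)/4\rangle$. Let $y$ be the latter wave delayed by $1/4$. Then $y^{(1)}(0)=-3/4$ and $|y^{(2)}(t)|=\operatorname{dist}(t,2\mathbb Z)/4$.

Feed $y$ to a scaling cell with $h=\varepsilon^2/8$, where $\varepsilon<1/2$. Since $|x^{(2)}|\le h$, we have $\chi\le\varepsilon$ on $[\varepsilon,2-\varepsilon]$. The $1$-Lipschitz function $y^{(2)}-x^{(2)}$ vanishes at some $t_0\in(-\varepsilon,\varepsilon)$. Hence $\chi\ge\min\{k_0,h/|t-t_0|\}$, and $\int_{-\varepsilon}^\varepsilon\chi\to\infty$ as $k_0\to\infty$. For large $k_0$, the cell therefore samples and holds:
\begin{align*}
x^{(1)}=-3/4+O(\varepsilon)\quad\text{on }[\varepsilon,2-\varepsilon].
\end{align*}

Next, feed $x$ to a cell that clips the first component at level $3$, and call its response $\tilde x$. The wave $z=\frac32(\Lambda(\cdot-\frac12)-\Lambda)$ falls from $3/4$ to $-3/4$ with slope $-3$ on $[0,\frac12]$ and is constant on $[\frac12,2]$. Outside $2\mathbb Z+[-\varepsilon,\varepsilon]$, either $\dot z=3$ or $x^{(1)}\le z+O(\varepsilon)$. There, $\tilde x^{(1)}-z$ is nonincreasing whenever it exceeds $O(\varepsilon)+3/k$. On each excluded interval it changes by at most $12\varepsilon$. It also vanishes in every interval of length $2$. Thus $|\tilde x-z\mathbf e_1|_\infty\le O(\varepsilon)+3/k$, which proves $y\reach z\mathbf e_1$.

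Finally, take $\kappa=1/2$. Lemma~\ref{lem:turn}(iii), applied to a half circle, gives
\begin{align*}
z\mathbf e_1=\langle-\tfrac32\mathbf e_1,\tfrac32\mathbf e_1\rangle\reach\langle0,-\tfrac32\mathbf e_1\rangle.
\end{align*}
With Lemma~\ref{lem:turn}(i), this proves \eqref{amp}. Appendix~\ref{app:a} derives a periodic solution on a ring of cells from \eqref{amp}. The commands along it are bounded, so all slabs can be replaced by long rectangles.
\end{proof}

\section{EVENT-TRIGGERED CONTROL WITH CONVEX INPUT SETS}\label{sec:event}

We now use the law of \citet{yi}. Let $\hat x_i$ be the last state broadcast by agent $i$, and let $e_i=\hat x_i-x_i$. The system is
\begin{align}\label{esys}
\dot x_i=\sigma_i(\hat u_i),\qquad\hat u_i=-(L\hat x)_i.
\end{align}
Given $\alpha_i,\beta_i>0$, agent $i$ broadcasts at $t^i_1=0$ and at
\begin{align}\label{trig}
t^i_{l+1}=\inf\{t>t^i_l:|x_i(t^i_l)-x_i(t)|^2>\alpha_ie^{-\beta_it}\}.
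\end{align}

\begin{theorem}\label{th:event}
Consider \eqref{esys}--\eqref{trig}.
\begin{enumerate}
\item[(i)] Use \eqref{near} with a Euclidean norm. For all input sets, rooted digraphs and $\alpha_i,\beta_i>0$, there is no Zeno behavior and global consensus is achieved.
\item[(ii)] Use \eqref{near} with a non-Euclidean norm on $\mathbb R^p$, $p\ge2$, and let $\bar\alpha>0$. There are a strongly connected weighted digraph, centered parallelepipeds $C_i$ and a nonempty open set of initial states from which consensus fails, for all $\alpha_i\in(0,\bar\alpha]$ and $\beta_i>0$. It also fails from these states for \eqref{sys}.
\item[(iii)] The conclusion of (ii) also holds for a suitable planar network of clipping and scaling agents with centered rectangles.
\end{enumerate}
\end{theorem}

For (i), let $H$ bound $|v|$ on all the $C_i$. As in \citet{yi}, two broadcasts of agent $i$ in $[0,T]$ are at least $\sqrt{\alpha_i}e^{-\beta_iT/2}/H$ apart. This excludes Zeno behavior for any saturation rule. In the Euclidean case $\sigma_i$ is Lipschitz, so $\sigma_i(\hat u_i)-\sigma_i(u_i)$ decays exponentially, and Theorem~\ref{th:euc} applies.

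Parts (ii) and (iii) need more than a periodic solution, which could be unstable. We replace the smoothing part of the ring by a network that acts as a resonator, and show that its amplitude stays above a fixed level under all small disturbances. The details are in Appendix~\ref{app:b}.

\section{EXAMPLE}\label{sec:ex}

For the planar $\ell_1$ norm, four cells suffice for amplification. If $|c|<1$, the nearest-point map of the slab $|v^{(1)}+cv^{(2)}|\le h$ changes only the first component. The same holds with the components exchanged. Take $\kappa=\tau=1/2$. The table lists the slab of each cell and its output $\langle a,b\rangle$ in the limit $k\to\infty$.

\begin{center}\small
\begin{tabular}{lll}
\hline
slab & $a$ & $b$\\
\hline
(input) & $(0.9,1)$ & $(0,0)$\\
$|v^{(1)}+0.9v^{(2)}|\le0.9$ & $(-0.9,1)$ & $(0.9,0)$\\
$|v^{(2)}-0.9v^{(1)}|\le1.405$ & $(-0.9,0.595)$ & $(0.9,0.81)$\\
$|v^{(2)}|\le1.1075$ & $(-0.9,0)$ & $(0.9,1.1075)$\\
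$|v^{(1)}-0.9v^{(2)}|\le h\to0$ & $(0,0)$ & $1.1075\,(0.9,1)$\\
\hline
\end{tabular}
\end{center}

The entries are exact and follow from \eqref{m1}, \eqref{m2}, \eqref{m1} and \eqref{m0}, in this order. Each agent only pursues its predecessor. Yet the fourth one repeats the input motion, delayed by $1/2$ and enlarged by the factor $1.1075$.

\section{CONCLUSION}\label{sec:con}

We showed that the saturated consensus theorems of \citet{yi} extend to nearest-point saturation onto all heterogeneous convex input sets exactly when the norm is Euclidean. We also showed that slightly skewed axes, or a mixture of clipping and scaling agents, can sustain oscillations on a directed ring. Open questions include the smallest size of a counterexample and the case in which all agents share one input set.

\appendix
\section{Proof of Theorem~\ref{th:ring}}\label{app:a}

Up to the last paragraph, this appendix also applies to the chains of Section~\ref{sec:mix}.

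A \emph{clock} is a scalar $C^1$ wave $c$ with $\dot c>1$ on $[-\frac13,\frac13]$ and $c>1$ on $[\frac13,\frac53]$. Its \emph{phase} is the unique $\theta\in(-\frac13,\frac13)$ with $c(\theta)=-1$. On $(\theta,\frac13]$ the clock rises faster than $\Lambda(\cdot-\theta)$. On $[\frac13,\theta+2)$ it exceeds $1$, since it decreases on $[\frac53,\theta+2]$ to the value $1$. So $c>\Lambda(\cdot-\theta)$ on $(\theta,\theta+2)$. By Lemma~\ref{lem:scalar}(iii), the response to $c$ at level $1$ is within $1/k$ of $\Lambda(\cdot-\theta)$.

\begin{lemma}\label{lem:reg}
Assume \eqref{amp}. There are $\bar w\in\mathbb R^2$ and $c_0>0$ such that, for arbitrarily large $G$, there exist $s\in\mathbb R$ and $K>0$ with the following property. For each $M>0$ there are a chain and a vector $f$, with $|f|\le c_0$ and $f^\top\bar w\ge\frac12$, such that for all large $k$ and all $M$-Lipschitz waves $y$:
\begin{enumerate}
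\item[(i)] $|F_ky|_\infty\le K$;
\item[(ii)] if $f^\top y$ is a clock with phase $\theta$, then\\ $|F_ky-G\bar w\Lambda(\cdot-s-\theta)|_\infty\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a regular $\bar r$ and put $\bar w=Jg_{\bar r}$. Then $\ell_{\bar r}(\bar w)=1$ and $g_{\bar r}^\top\bar w=0$. Let $c_0$ bound $|\ell_{\bar r}(r)g_r|$ over all regular $r$. Iterating \eqref{amp} with $G=\gamma^j$ and $s=j\tau$ gives a chain $F'$ such that
\begin{align*}
|F'_k(\bar w\Lambda)-G\bar w\Lambda(\cdot-s)|_\infty\le\tfrac12
\end{align*}
for large $k$. Let $Q\ge1$ be a Lipschitz constant of all $F'_k$ on the ball of radius $|\bar w|+1$, and put $K=Q(|\bar w|+1)$.

Given $M$, precede $F'$ by the cells $(r,h)$ and $(\bar r,1)$, and put $f=\ell_{\bar r}(r)g_r$. For small $h$ and large $k$, the output of the first cell is close to $P_ry$, uniformly in $y$. In the coordinates of the second cell, $P_ry$ has components $(g_{\bar r}^\top r)(g_r^\top y)$ and $f^\top y$. As $r\to\bar w/N(\bar w)$ through regular points, $g_{\bar r}^\top r\to0$. Also $f^\top\bar w\to1$, because $g_r$ is bounded and $g_r^\top r=1$.

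We can therefore choose $r$ and $h$ so that $f^\top\bar w\ge\frac12$ and, for large $k$, the input of $F'$ is within $1/(4Q)$ of $\bar wz$. Here $z$ is the response to $f^\top y$ at level $1$. Now $|z|_\infty\le1$ gives (i). For a clock, $|z-\Lambda(\cdot-\theta)|_\infty\le1/k$ gives (ii).
\end{proof}

Firstly, we choose the constants. Let $D$ be convolution with the standard normal density. From
\begin{align}\label{four}
\Lambda(t)=-\frac8{\pi^2}\sum_{j=1,3,\dots}\frac{\cos j\omega t}{j^2}
\end{align}
we get $(D\Lambda)(t+1)=c_1(\sin\omega t+\varrho(t))$, with $c_1>0$ and $|\varrho|_\infty,|\dot\varrho|_\infty<0.01$. Note that $\sin\omega t\ge\frac12$ on $[\frac13,\frac53]$, and that its derivative exceeds $1$ on $[-\frac13,\frac13]$.

Put $y_0=G\bar w\Lambda(\cdot+1)$ and $|y|_{C^1}=\max\{|y|_\infty,|\dot y|_\infty\}$. Take $G>1/|\bar w|$ in Lemma~\ref{lem:reg} so large that $f^\top y$ is a clock whenever $|y-Dy_0|_{C^1}\le2$, $|f|\le c_0$ and $f^\top\bar w\ge\frac12$. Then take the chain for $M=G|\bar w|+2$. Let $\mathcal K$ be the set of waves with $|y-y_0|_\infty\le1$. For $y\in\mathcal K$ we have $|Dy-Dy_0|_{C^1}\le1$.

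Secondly, we realize $D$ by agents. For a large integer $l$, put $m=16l^2$ and $I=\{T:|T+s+1-4l|\le\frac13\}$. For $T\in I$, let $k=m/T$. Let $D_Ty$ be the response to $y$ of $m$ cells with $h=\infty$ and gain $k$, advanced by the time $T$. Then $D_T$ multiplies the $j$-th Fourier coefficient by
\begin{align*}
e^{\ii j\omega T}(1+\ii j\omega/k)^{-m}.
\end{align*}
As $l\to\infty$, we have $k\to\infty$ and $m/k^2\to1$, uniformly on $I$. So this factor tends to $e^{-j^2\omega^2/2}$. Its modulus is at most $\binom{m/2}{2}^{-1}(k/(j\omega))^4=O(j^{-4})$, uniformly in large $l$. Hence $|D_Ty-Dy|_{C^1}\to0$ uniformly on $\mathcal K\times I$. Fix $l$ so that this error is at most $1$ and Lemma~\ref{lem:reg} applies to all the gains $m/T$.

Thirdly, we close the ring. For $(y,T)\in\mathcal K\times I$, the wave $D_Ty$ is $M$-Lipschitz and $f^\top D_Ty$ is a clock. Let $\theta$ be its phase, and define
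\begin{align*}
\Psi(y,T)=\big(&(F_kD_Ty)(\cdot+s+\theta+1),\\
&\ 4l-s-1-\theta\big).
\end{align*}
By Lemma~\ref{lem:reg}(ii), $\Psi$ maps the closed convex set $\mathcal K\times I$ into itself. The gains range over a compact interval, so the responses are uniformly bounded and uniformly Lipschitz. The image of $\Psi$ is thus relatively compact. Responses depend continuously on input and gain, by their uniqueness and the Arzel\`a--Ascoli theorem. The phase is continuous because clocks have slope above $1$ near it. So $\Psi$ is continuous, and Schauder's theorem gives a fixed point.

At the fixed point $s+\theta+1=4l-T$, so $y=(F_kD_Ty)(\cdot-T)$. This says that $y$ is its own response through the $m$ unsaturated cells followed by the chain. We obtain a ring of cells with a solution $(w_i)$ consisting of waves. It is nonconstant, since $0\notin\mathcal K$.

Finally, we return to $\mathbb R^p$. Let $L$ be the Laplacian of this ring. The correction to $u$ in \eqref{slab} is an odd function of $\Pi u$. Evaluating it along $(w_i)$ gives waves $\phi_i$. Since $-1$ is not an eigenvalue of $e^{-2L}$, the system $\dot x=-Lx+\phi$ has exactly one solution consisting of waves. The same uniqueness in the plane gives $\Pi x_i=w_i$. Thus $x$ solves \eqref{sys} with the maps \eqref{slab}. The function $x(t/k)$ solves the same system with unit weights and all levels divided by $k$. Remark~\ref{rem:trunc} supplies the parallelepipeds. A periodic solution that tends to consensus is constant, so consensus fails.\hfill\qed

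\section{Proof of Theorem~\ref{th:event}(ii),(iii)}\label{app:b}

Relation \eqref{amp} holds in both settings, and we treat them together. In Lemma~\ref{lem:reg}, take $G\ge72+18c_0$ and $M=\max\{2K+2,64|\bar w|\}$. Fix the chain and a large $k$. We work in the plane and add a measurable disturbance to the velocity of each agent. Until the last step, all states, inputs and disturbances vanish for $t\le0$.

Firstly, we show that the chain forgets its remote past. Let $\mathcal Z$ be the compact, shift-invariant set of signals $z^0=\mu+\re(\zeta e^{\ii\omega t})$ with $\mu\in\mathbb R^2$, $\zeta\in\mathbb C^2$ and $|\mu|,|\zeta|\le M/4$. The response to such a signal is $F_kz^0=\mu+F_k(z^0-\mu)$. We claim that there are $\eta\in(0,1]$ and $W>0$ with the following property:
\begin{enumerate}
\item[(P)] Suppose that the disturbances are bounded by $\eta$ and the input is bounded by $M$ up to time $t$. If the input is within $\eta$ of some $z^0\in\mathcal Z$ on $[t-W,t]$, then the output at time $t$ is within $1$ of $(F_kz^0)(t)$.
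\end{enumerate}
Indeed, each coordinate of an undisturbed cell moves towards the same coordinate of its input, with a speed bounded below when their distance exceeds $1$. For a scaling cell, this holds for the first component once the second is bounded. So for small $\eta$ all states have a uniform bound. Suppose that (P) failed along a sequence with $\eta\to0$ and $W\to\infty$. Shift $t$ to $0$ and apply the Arzel\`a--Ascoli theorem. The limit is a bounded solution of the undisturbed chain on $(-\infty,0]$, with input in $\mathcal Z$, that differs from the response. This contradicts uniqueness.

Secondly, we build the resonator. Choose $\varepsilon>0$ with $\varepsilon M(W+4)\le\eta/2$, and put $\psi=\omega s+\pi/2$. For a signal $y$ with $|y|\le M$, define
\begin{align*}
\dot\mu=\varepsilon(\tfrac14y-\mu),\qquad\dot\zeta=\varepsilon(\tfrac14e^{\ii(\psi-\omega t)}y-\zeta).
\end{align*}
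Then $|\mu|,|\zeta|\le M/4$ and $|\dot\mu|,|\dot\zeta|\le\varepsilon M/2$. Moreover, $\mu+\re(\zeta e^{\ii\omega t})=\varphi*y$, where
\begin{align*}
\varphi(t)=\tfrac{\varepsilon}{4}e^{-\varepsilon t}(1+\cos(\omega t+\psi)),\qquad t\ge0.
\end{align*}
This kernel is nonnegative and has integral at most $1/2$.

Feed $y$ to a line of unsaturated agents $x_1,x_2,\dots$ with gain $k'$. Agent $j$ has impulse response $k'e^{-k't}(k't)^{j-1}/(j-1)!$. Put $b_j=\int_{(j-1)/k'}^{j/k'}\varphi>0$. The impulse response of $\sum_jb_jx_j$ at time $t$ is the mean of $k'b_{X+1}$, where $X$ is Poisson with mean $k't$. It tends to $\varphi(t)$ as $k'\to\infty$. It is nonnegative and has the same integral as $\varphi$, so the convergence holds in $L^1$ by Scheff\'e's lemma. Hence, for suitable $k'$ and $m$ and small disturbances in the line, $z=\sum_{j\le m}b_jx_j$ satisfies $|z-\varphi*y|\le\eta/2$. Call the disturbances \emph{admissible} if they are small enough for this bound and for (P).

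Use $z$ as the input of the chain. If $x$ is the state of its first cell, the command of that cell is
\begin{align*}
\sum_{j\le m}kb_j(x_j-x)+k\Big(1-\sum_{j\le m}b_j\Big)(x_0-x),
\end{align*}
where agent $0$ is held at the origin for now. This is a Laplacian command with positive weights.

Thirdly, we close the loop. Start with $y=64\bar w\cos\omega t$ for $t>0$. Then $\zeta$ approaches a periodic function with mean $8e^{\ii\psi}\bar w$. So $|f^\top\zeta(T_0)|\ge3$ at some time $T_0\ge1$. From $T_0$ on, let $y$ be the output of the chain.

For a time $t_0$, let $z^0\in\mathcal Z$ have the coefficients $\mu(t_0)$ and $\zeta(t_0)$. As long as $|y|\le M$, we have $|z|\le M$, and $|z-z^0|\le\eta$ on $[t_0-W,t_0+4]$. By (P) and Lemma~\ref{lem:reg}(i), the output is then bounded by $M/4+K+1<M$. By continuity, $|y|\le M$ for all time, and all states have a uniform bound.

Suppose that $t_0\ge T_0$ and $f^\top\zeta(t_0)=Ae^{\ii\vartheta}$ with $A\ge3$. Then $f^\top(z^0-\mu(t_0))=A\sin\omega(t-t_1)$, where $\omega t_1=-\vartheta-\pi/2$. This is a clock delayed by $t_1$. By (P) and Lemma~\ref{lem:reg}(ii), on $[t_0,t_0+4]$ the signal $y$ is within $2$ of
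\begin{align*}
\mu(t_0)+G\bar w\Lambda(t-t_1-s-\theta),\qquad|\theta|<\tfrac13.
\end{align*}
Using \eqref{four} and the choice of $\psi$, we obtain
\begin{align*}
&\re\frac14\int_{t_0}^{t_0+4}e^{\ii(\psi-\vartheta-\omega t)}f^\top y\,dt\\
&\quad\ge\frac4{\pi^2}G\,f^\top\bar w\,\cos\omega\theta-2c_0\ge\frac G6-2c_0.
\end{align*}
In the variation-of-constants formula for $\zeta(t_0+4)$, the exponential weight differs from $1$ by at most $4\varepsilon\le1/M$. Therefore
\begin{align*}
|f^\top\zeta(t_0+4)|\ge3(1-4\varepsilon)+\varepsilon(G/6-3c_0)\ge3.
\end{align*}
By induction, $|f^\top\zeta(T_0+4j)|\ge3$ for all $j\ge0$. So $y$ does not tend to $x_0=0$, for any admissible disturbances.

Every state near the undisturbed state at $T_0$ can be reached with admissible disturbances, by adding a small linear ramp to the trajectory on $[T_0-1,T_0]$. Taking $T_0$ as the new time origin gives an open set of initial states from which the network stays bounded and fails to reach consensus, under all admissible disturbances.

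Finally, let agent $0$ be unsaturated and listen to the last cell with a small weight $\delta$. The digraph is now strongly connected. In the coordinates $x_i-x_0$, the motion of agent $0$ and the errors $e_i$ act as disturbances. The saturation maps are uniformly continuous on bounded sets. So if $\delta$ and $\bar\alpha$ are small, these disturbances are admissible as long as the states stay within twice their uniform bound. Hence they are admissible for all time. This includes the case $e=0$.

In $\mathbb R^p$, use the maps \eqref{slab} for the ordinary cells. Take a bounded open set of initial states for which the vectors $\Pi(x_i-x_0)$ lie in the open set above. The projected motion is the one just studied, so consensus fails. Also, $\dot x+Lx$ is uniformly bounded, since the corrections in \eqref{slab} depend only on the projected commands. Thus all commands are uniformly bounded. The slabs can therefore be replaced by parallelepipeds as in Remark~\ref{rem:trunc}, and by rectangles in case (iii). Multiplying the input sets and initial states by a large constant accommodates any prescribed $\bar\alpha$.\hfill\qed

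\end{document}
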